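# Control and Compress: Learning to Act with Misspecified State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress and Control (CNC) evaluates actions by compressing, separately, the states that precede each return and action. Its existing theory needs a fixed policy and consistent state models. This paper shows that on-policy feedback can replace consistency.

We study a variant of CNC with returns rounded to one bit, a fixed code for the high return, and Boltzmann action selection. For factored count models and smooth log-concave gradient-trained models, it learns the differences between action values in any finite MDP. Its clipped mean squared error is at most $O(|\mathcal A|)$ times that of the best bounded-norm linear approximation in the model's features, plus a vanishing term. The quality of the fit to the state distribution does not enter.

Feedback can be exponentially valuable. On a family of two-action problems with $k$ state factors, it reaches an accuracy of order $1/k$ in polynomial time, whereas every compressor trained under uniformly random actions needs $2^{\Omega(k)}$ samples. Finally, if the coders may read the time and share a seed, greedy CNC can simulate any episodic learner that plays Markov policies. The slowdown is nearly linear in each of the horizon, the number of actions, the number of returns and the bit length of a state.

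## 1 Introduction

A compressor can be turned into a classifier by training one copy on each class and comparing code lengths (Frank, Chui and Witten 2000). Veness et al. (2015) carried this idea into reinforcement learning. They proved that their method, CNC, evaluates a stationary policy correctly when its state models are consistent. Their Atari agents met neither condition, yet several played well. They left open the analysis of on-policy control and policy iteration, and asked how the method compares with model-free function approximation.

Earlier theory for such methods falls into two groups. The first bounds decision error by density estimation error (Palmer and Goldberg 2006), which says little when the states are too complex to model. The second accepts a wrong model and bounds the time taken to reach that model's own, possibly poor, limit (Ng and Jordan 2001; Zheng et al. 2023). Recent relatives of CNC avoid state models. Kim and Lee (2026) predict returns directly under a grain of truth assumption, and Swerdlow, Dong and Finn (2026) model actions given the state and return.

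Our starting point is that on-policy compressors are not independent. Their code lengths choose the action, and the action determines which compressor receives the next state. We prove three consequences.

1. With a suitable feedback rule, two standard kinds of state model estimate differences between action values, however badly they fit the states (Theorem 1). Under coverage and approximation assumptions, this gives a guarantee for policy iteration.
2. On problems where this rule learns in polynomial time, no choice of compressors does so under uniformly random actions (Theorem 2).
3. With time stamps, a shared seed and purpose-built coders, greedy CNC can simulate arbitrary episodic learners that play Markov policies, including those that explore strategically (Theorem 3).

Several ingredients have precedents. Mistake-driven training of Bayesian classifiers was studied by Littlestone (1995), Littlestone and Mesterharm (1997) and Su et al. (2008). Our feedback rule is related to the balancing of marginal counts in clinical trials (Pocock and Simon 1975) and to flat-histogram sampling (Wang and Landau 2001). The features of our gradient model are Fisher scores (Jaakkola and Haussler 1998). The negative half of Theorem 2 concerns a noisy version of the separate-learner model of Goldberg (2001; 2006). Theorem 3 signals through actions, as Boursier and Perchet (2019) do in multiplayer bandits.

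## 2 Background

### 2.1 Markov Decision Processes

We consider MDPs with a finite state space $\mathcal S$ and $K=|\mathcal A|\ge2$ actions. The value $Q^\pi(s,a)$ is the expected $m$-step return from taking action $a$ in state $s$ and then following $\pi$. Returns are scaled to lie in $[0,1]$.

Only differences between action values matter for control. We therefore measure errors by the span,
$$\operatorname{sp}(v)=\max_a v(a)-\min_a v(a).$$
An action that maximizes $v$ loses at most $\operatorname{sp}(v-Q^\pi(s,\cdot))$ against the best action. A vector is *centered* if its entries sum to zero.

### 2.2 Compression-based value estimation

CNC keeps one *bucket* for each return $z$ in a finite set $\mathcal Z$ and each action $a$. The bucket holds the past states in which $a$ was taken and $z$ followed.

A *coder* maps the contents of its bucket to positive probabilities $\rho_S(s\mid z,a)$ whose sum over $s$ is at most one. A return model $\rho_Z(z\mid a)$ is computed from the returns that followed $a$. Bayes rule gives
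$$
\omega_{z,a}(s)=\rho_S(s\mid z,a)\,\rho_Z(z\mid a),\qquad
\hat Q(s,a)=\frac{\sum_z z\,\omega_{z,a}(s)}{\sum_z\omega_{z,a}(s)} .
$$
The *greedy* action maximizes $\hat Q(s,\cdot)$, with ties broken uniformly at random.

## 3 Control and Compression

### 3.1 Overview

Suppose returns are binary, and call a return of 0 a *failure*. Let $\ell(s,a)$ be the probability of failure. If actions are chosen with probability proportional to $1/\ell(s,a)$, all $K$ failure buckets receive the same distribution of states. The modeling error is then common to the buckets and cancels when they are compared.

The agent does not know $\ell$, but it can move toward this balance by avoiding actions whose failure buckets compress the current state well. The differences in code length needed to sustain the balance then reveal the differences in $\ln\ell(s,\cdot)$. The rest of this section makes this precise.

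### 3.2 Online Policy Evaluation

We use $\mathcal Z=\{0,1\}$, obtained by randomized rounding as in Agrawal and Goyal (2012). The buckets with $z=1$ use the fixed code $1/|\mathcal S|$. Write
$$\lambda_t(s,a)=\ln\frac{\omega_{1,a}(s)}{\omega_{0,a}(s)}$$
for the log-odds of $\hat Q(s,a)$ just before round $t$.

> **Algorithm 1: CNC with feedback**
>
> **Require:** policy $\pi$, number of rounds $n$, parameters $\alpha\in(0,1]$ and $\beta>0$.
>
> For $t=1,\dots,n$:
> 1. Observe $s_t$ and set $f_t(a)=\beta\big(\lambda_t(s_t,a)-\frac1K\sum_b\lambda_t(s_t,b)\big)$.
> 2. Draw $a_t$ with probability proportional to $e^{f_t(a)}$.
> 3. Take $a_t$, follow $\pi$ for $m-1$ steps, and observe the return $G_t$.
> 4. Set $z_t=1$ with probability $\alpha G_t$, and $z_t=0$ otherwise.
> 5. Add $s_t$ to bucket $(z_t,a_t)$ and update the return model of $a_t$.

Our estimate of $Q^\pi(s_t,\cdot)$, up to an additive constant, is $f_t/\alpha$. It ranks actions exactly as $\hat Q$ does. Define
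$$
\operatorname{err}_t=\min\big\{1,\ \operatorname{sp}\big(f_t/\alpha-Q^\pi(s_t,\cdot)\big)\big\}.
$$
This bounds the loss of the greedy action at $s_t$. The states $s_t$ may depend on the past in any way.

We analyze two coders for the failure buckets, patterned on the first two Atari models of Veness et al. Each comes with a class of *comparators* $g$, which assign a centered vector $g_t$ to round $t$.

**The count model.** A state has $k$ factors $s^1,\dots,s^k$, each taking one of $q$ values. Let $N_a$ be the size of bucket $(0,a)$, and let $N_{a,j}(x)$ count its states with $s^j=x$. Set
$$
\rho_S(s\mid0,a)=\prod_{j=1}^k\frac{N_{a,j}(s^j)+1}{N_a+q},
\qquad
\frac{\rho_Z(0\mid a)}{\rho_Z(1\mid a)}=(N_a+q)^k .
$$
The state model is the factored Laplace estimator, and the return model is chosen to cancel its denominator.

A comparator has the form $g_t(a)=\sum_j g^j(s_t^j,a)$, with every $g^j(x,\cdot)$ centered. Put
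$$
\|g\|^2=\max_s\sum_j\operatorname{sp}\big(g^j(s^j,\cdot)\big)^2,
\qquad D=kq(K-1)\ln(n+1).
$$

**The gradient model.** Let $\rho_\theta$, $\theta\in\mathbb R^d$, be distributions on $\mathcal S$ such that $\ln\rho_\theta(s)$ is concave in $\theta$, with a 1-Lipschitz gradient of norm at most 1. Autoregressive logistic regression with bounded features qualifies after rescaling $\theta$.

The failure buckets start from a common parameter. On receiving $s$, bucket $(0,a)$ performs
$$\theta_a\leftarrow\theta_a+n^{-1/2}\,\nabla\ln\rho_{\theta_a}(s).$$
The return model is uniform.

Let $\bar\theta_t$ be the average of the $\theta_a$ before round $t$. A comparator has the form $g_t(a)=\langle w_a,\nabla\ln\rho_{\bar\theta_t}(s_t)\rangle$, with $\sum_a w_a=0$. Put
$$\|g\|^2=\sum_a\|w_a\|^2,\qquad D=\sqrt n.$$

In both cases $D$ has the order of the usual redundancy bound against the best fixed model in the family (of bounded norm, in the second case). It does not measure the distance from that family to the truth.

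### 3.3 Analysis

The first two lemmas hold for every sequence of states, actions and returns, and every $\beta>0$.

**Lemma 1.** *For the count model, if $N$ failures occur, every comparator $g$ satisfies*
$$
\sum_{t:z_t=0}(f_t-g_t)(a_t)\le\beta\,kq(K-1)\ln(N+1)+\frac{N\|g\|^2}{8\beta}.
$$

*Proof.* Up to a term independent of $a$, the log-odds $\lambda_t(s,a)$ equals $-\sum_j\ln(N_{a,j}(s^j)+1)$. Concavity of the logarithm gives
$$
f_t(a)\le\beta\sum_j\left[-\ln\frac{N_{a,j}(s_t^j)+1}{\sum_bN_{b,j}(s_t^j)+K}-\ln K\right].\tag{1}
$$

Fix a factor $j$ and a value $x$. Consider the $M$ failures with $s_t^j=x$, of which $M_a$ used action $a$. Along these rounds the fractions in (1), evaluated at $a_t$, multiply to
$$
\binom{M+K-1}{K-1}^{-1}\frac{\prod_aM_a!}{M!}\ \ge\ (N+1)^{-(K-1)}\prod_ap(a)^{M_a}
$$
for every distribution $p$ on actions.

Choose $p(a)\propto\exp(-g^j(x,a)/\beta)$. Since $g^j(x,\cdot)$ is centered, Hoeffding's lemma gives
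$$
\beta\big[-\ln p(a)-\ln K\big]\le g^j(x,a)+\frac{\operatorname{sp}(g^j(x,\cdot))^2}{8\beta}.
$$
Summing over the $kq$ pairs $(j,x)$ proves the claim. ∎

**Lemma 2.** *For the gradient model, every comparator $g$ satisfies*
$$\sum_{t:z_t=0}(f_t-g_t)(a_t)\le\beta\sqrt n+\frac{n\|g\|^2}{\beta}.$$

*Proof.* Let $\eta=n^{-1/2}$, $v_b=\theta_b-\bar\theta+w_b/\beta$ and $\Phi=\sum_b\|v_b\|^2$. Initially $\Phi=\|g\|^2/\beta^2$, and $\sum_bv_b=0$ at all times.

Consider a failure of action $a$ in round $t$. Write $F(\theta)=\ln\rho_\theta(s_t)$ and $u=\nabla F(\theta_a)$. The update adds $\eta u(\mathbb 1[b=a]-1/K)$ to each $v_b$. Hence the change in $\Phi$ satisfies
$$\Delta\Phi\le2\eta\langle v_a,u\rangle+\eta^2.$$

Concavity, smoothness and concavity again give
$$
\begin{aligned}
f_t(a)&\le\beta\big[F(\bar\theta)-F(\theta_a)\big]\\
&\le g_t(a)+\frac{\|w_a\|^2}{2\beta}+\beta\big[F(\bar\theta-w_a/\beta)-F(\theta_a)\big]\\
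&\le g_t(a)+\frac{\|g\|^2}{2\beta}-\beta\langle v_a,u\rangle .
\end{aligned}
$$
Substitute $-\langle v_a,u\rangle\le\eta/2-\Delta\Phi/(2\eta)$ and telescope. The sum in the lemma is at most
$$\frac{n\|g\|^2}{2\beta}+\frac{\beta\sqrt n}{2}+\frac{\sqrt n\,\|g\|^2}{2\beta},$$
which is within the stated bound. ∎

The next lemma is where the choice of action matters. It shows that the quantity just bounded grows, in expectation, whenever the estimate is much worse than the comparator.

**Lemma 3.** *Let $\alpha\le1/2$. In a round of Algorithm 1, define*
$$
x_t=\mathbb E\big[\mathbb 1[z_t=0]\,(f_t-\alpha g_t)(a_t)\ \big|\ \text{past},\,s_t\big],
\qquad \epsilon_t=\operatorname{sp}\big(g_t-Q^\pi(s_t,\cdot)\big).
$$
*Then*
$$\operatorname{err}_t^2\le \frac{48K\,x_t}{\alpha^2}+12K\epsilon_t^2+13K\alpha^2.$$

*Proof.* Drop $t$ and $s_t$ from the notation. Let $U(a)=-\alpha^{-1}\ln(1-\alpha Q^\pi(a))$. Since $y\le-\ln(1-y)\le y+y^2$ on $[0,1/2]$, we have $\operatorname{sp}(U-Q^\pi)\le\alpha$.

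The round fails with some probability $L\in[1/2,1]$. Conditional on failure, the action has distribution
$$p(a)\propto e^{f(a)}\big(1-\alpha Q^\pi(a)\big)=e^{f(a)-\alpha U(a)}.$$
Let
$$J=\sum_a\big(p(a)-\tfrac1K\big)\ln\big(Kp(a)\big).$$
This is the sum of the two KL divergences between $p$ and the uniform distribution. Pinsker's inequality therefore gives $\sum_a|p(a)-\frac1K|\le\sqrt J$.

Because $f-\alpha g$ is centered,
$$
\begin{aligned}
\frac xL&=\sum_a\big(p(a)-\tfrac1K\big)(f-\alpha g)(a)\\
&=J-\alpha\sum_a\big(p(a)-\tfrac1K\big)(g-U)(a)\\
&\ge J-\tfrac12\alpha(\epsilon+\alpha)\sqrt J\\
&\ge \tfrac12J-\tfrac18\alpha^2(\epsilon+\alpha)^2 .
\end{aligned}
$$
Using $1/2\le L\le1$, we obtain
$$J\le4x+\alpha^2(\epsilon^2+\alpha^2).\tag{2}$$

For a lower bound on $J$, put $y_a=\ln(Kp(a))$ and $\Delta=\min\{1,\operatorname{sp}(f-\alpha U)\}$. The vector $y$ differs from $f-\alpha U$ by a constant, so some action has $|y_a|\ge\Delta/2$. Every term of $J=\frac1K\sum_a(e^{y_a}-1)y_a$ is nonnegative. Keeping the term of that action gives
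$$J\ge\frac1K\cdot\frac\Delta2\big(1-e^{-\Delta/2}\big)\ge\frac{\Delta^2}{6K}.$$

Finally $\operatorname{err}\le\Delta/\alpha+\alpha$, so $\operatorname{err}^2\le12KJ/\alpha^2+2\alpha^2$. Now apply (2) and $K\ge2$. ∎

**Theorem 1.** *Run Algorithm 1 with the count model or the gradient model, with $n\ge64D$, $\alpha=(D/n)^{1/6}$ and $\beta=\alpha^{-2}$. For every finite MDP, every policy $\pi$ and every comparator $g$,*
$$
\frac1n\sum_{t=1}^n\mathbb E\operatorname{err}_t^2\ \le\
\frac{12K}{n}\sum_{t=1}^n\mathbb E\operatorname{sp}\big(g_t-Q^\pi(s_t,\cdot)\big)^2
+61K\big(1+\|g\|^2\big)\Big(\frac Dn\Big)^{1/3}.
$$

*Proof.* Apply Lemma 1 or Lemma 2 to the comparator $\alpha g$ and take expectations:
$$\sum_t\mathbb E\,x_t\le\beta D+\frac{n\alpha^2\|g\|^2}{\beta}=n\alpha^4\big(1+\|g\|^2\big).$$
Sum Lemma 3 over $t$ and substitute this bound. ∎

No ergodicity is needed, and nothing is assumed about the distribution of states. For example, the factors may be arbitrarily dependent even though the count model treats them as independent. If the differences between action values are additive over the factors, the average error still tends to zero.

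### 3.4 The Role of Feedback

Setting $\beta=0$ in Algorithm 1 makes the actions uniformly random. We now show that no improvement of the coders can compensate for this. In this subsection $m=1$, rewards are binary and states are i.i.d. The *loss* of a policy is the optimal expected reward minus its own.

**Theorem 2.** *For every even $k\ge4$ there is a finite family of two-action problems, whose states have $k$ factors with 36 values each and whose action values depend on a single factor, with the following properties.*

*(a) Train CNC for $n\le\sqrt{2^{k-2}/k}$ steps with uniformly random actions. For any coders and return models, the expected loss of the greedy policy, averaged over the family, is at least $1/(24k)$. This holds even if the coders share random bits and see the whole sequence of actions and returns.*

*(b) Run Algorithm 1 for $n\ge3$ steps with the count model, $\alpha=1$ and $\beta=\sqrt{n/k}$. On every problem in the family, the greedy policy at a uniformly random step has expected loss $O\big((k/n)^{1/4}\log n\big)$.*

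Thus feedback passes the threshold in (a) after $\tilde O(k^5)$ steps. Neither part uses any rounding of returns.

*Proof.* **The family.** A symbol consists of a *digit* in $\{0,1\}$ and a *mark* in $\{0,1,2\}$. Let $\xi$ be a string of symbols indexed by $\mathbb Z_k$. We identify it with the state whose $j$th factor is $(\xi_j,\xi_{j+1})$.

A problem is specified by a position $i$, a symbol $v$, a digit $c$, and a map $\tau$ from nonempty binary words of length less than $k$ to marks. These define two distributions.

- Under $P$, we have $\xi_i=v$. The digits $d_1,\dots,d_{k-1}$ at positions $i+1,\dots,i+k-1$ are uniform, and the mark at position $i+j$ is $\tau(d_1\cdots d_j)$.
- Under $P'$, draw from $P$ conditioned on $d_1=c$, then replace $\xi_i$ by a fresh uniform symbol.

At each step a hidden label $y\in\{0,1\}$ is drawn uniformly. The state comes from $P$ if $y\equiv i\pmod2$, and from $P'$ otherwise. The reward is $\mathbb 1[a=y]$.

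By Bayes rule, action $i\bmod2$ has value 0 if $\xi_i\ne v$, value 1 if $\xi_i=v$ and $d_1\ne c$, and value $3/4$ on
$$\Omega=\{\xi_i=v,\ d_1=c\}.$$
The two action values sum to one and depend only on factor $i$. The set $\Omega$ has probability $1/3$, the conditional state distribution on it is $P(\cdot\mid d_1=c)$, and the wrong action there loses $1/2$.

**Part (a).** We couple $k$ problems, one for each position, so that they share a test state. Draw a uniform string $x$. For each $j\in\mathbb Z_k$, independently draw a uniform table $\gamma_j$ from nonempty words of length less than $k$ to marks.

Problem $i$ has $v=x_i$, and its digit $c_i$ is the digit of $x_{i+1}$. To define $\tau_i(d_1\cdots d_l)$, compare the word with the digits of $x_{i+1},\dots,x_{i+l}$.

- If they agree, use the mark of $x_{i+l}$.
- If they first differ at index $p$, use $\gamma_{i+p}(d_p\cdots d_l)$.

Given $x_i$ and the digits of $x$, distinct words receive independent uniform marks. So problem $i$ is uniform among the problems with position $i$, and given that problem, $x$ has distribution $P(\cdot\mid d_1=c_i)$.

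Let $T_i$ consist of $n$ draws from the distribution $P$ of problem $i$, using independent digits for all draws and all $i$. We claim that $T_{i+1}$ is almost a sample from the distribution $P'$ of problem $i$.

The construction gives $x_{i+1}=(c_i,\tau_i(c_i))$, and $\tau_{i+1}(w)=\tau_i(c_iw)$ for $1\le|w|\le k-2$. So $T_{i+1}$ has exactly the required distribution outside position $i$.

At position $i$ the digit is uniform, and the mark is $\tau_{i+1}(w)$ for the draw's full digit word $w$, of length $k-1$. If $w$ first leaves the digits of $x$ at index $p$, this mark is an entry of $\gamma_{i+1+p}$ at a word of length $k-p$. The map $\tau_i$ reads that table only at shorter words, or not at all. Distinct words $w$ read distinct entries.

Now redraw the mark at position $i$ whenever $w$ equals the digit word of $x$ or of an earlier draw. This produces an exact sample $T_i'$ from $P'$, independent of $x$ and $T_i$ given problem $i$. A redraw is needed with probability at most $n^2 2^{-(k-1)}$. Hence the event
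$$E=\{T_i'=T_{i+1}\text{ for all }i\}$$
has probability at least $1/2$.

Use the same labels, actions and coder randomness in all $k$ problems. In problem $i$, take the $t$th state from $T_i$ if $y_t\equiv i\pmod 2$, and from $T_i'$ otherwise. States with label $y$ go exactly to buckets $(1,y)$ and $(0,1-y)$. For $y=i\bmod2$, let
$$\Psi_i=\ln\omega_{1,y}(x)+\ln\omega_{0,1-y}(x),$$
with these two buckets filled from $T_i$. This is well defined on $\mathbb Z_k$ because $k$ is even.

On $E$, comparing log-odds shows that CNC strictly prefers the correct action at $x$ in problem $i$ if and only if $\Psi_i>\Psi_{i+1}$. These inequalities cannot all hold around a cycle. So in at least one of the $k$ problems, the greedy action is wrong with probability at least $1/2$. The average loss is therefore at least
$$\Pr[\Omega]\cdot\frac12\cdot\Pr[E]\cdot\frac1{2k}\ \ge\ \frac1{24k}.$$

**Part (b).** Let $\sigma$ be the logistic function and $p(s)$ the value of action 1. Let $u(s)$ be $\sigma^{-1}(p(s))$ clipped to $[-\ln n,\ln n]$. Take the comparator $g_t(1)=-g_t(0)=u(s_t)/2$. It uses one factor, and $\|g\|^2\le\ln^2n$.

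Put $r_t=f_t(1)-f_t(0)$, so that action 1 is taken with probability $\sigma(r_t)$. Let $\Lambda_t(r)$ be the binary divergence $\mathrm{KL}(p(s_t)\,\|\,\sigma(r))$. It is convex in $r$, with derivative $\sigma(r)-p(s_t)$. Thus
$$
\begin{aligned}
\mathbb E\big[\mathbb 1[z_t=0](f_t-g_t)(a_t)\mid\text{past},s_t\big]
&=\tfrac12\big(\sigma(r_t)-p(s_t)\big)\big(r_t-u(s_t)\big)\\
&\ge\tfrac12\big(\Lambda_t(r_t)-\Lambda_t(u(s_t))\big).
\end{aligned}
$$
Since $\Lambda_t(u(s_t))\le1/n$, Lemma 1 yields
$$
\frac1n\sum_t\mathbb E\,\Lambda_t(r_t)\le\frac1n+\sqrt{\frac kn}\Big(72\ln(n+1)+\tfrac14\ln^2n\Big).
$$

The greedy action at $s_t$ loses at most $2|\sigma(r_t)-p(s_t)|$, which is at most $\sqrt{2\Lambda_t(r_t)}$ by Pinsker's inequality. As $s_t$ is independent of the past, Jensen's inequality completes the proof. ∎

## 4 On-policy Control

### 4.1 Control with the Count Model

Consider episodes of length $m$, with nonnegative rewards whose total is at most 1. Suppose that states at step $h$ can be drawn from a distribution $\mu_h$. Let $d_h^*$ be the state distribution of an optimal policy $\pi^*$ at that step, and define the coverage coefficient
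$$C=\max_h\sum_s\frac{d_h^*(s)^2}{\mu_h(s)}.$$

We use the backward policy iteration of Bagnell et al. (2003). For $h=m,\dots,1$, run a fresh copy of Algorithm 1 with the count model and the parameters of Theorem 1. Draw its states independently from $\mu_h$, and complete each episode with $\hat\pi_{h+1},\dots,\hat\pi_m$. Let $\hat\pi_h$ be the greedy policy at a uniformly random round.

**Corollary 1.** *Suppose that for every $h$ and every continuation policy $\pi$, some additive comparator with $\|g\|^2\le V$ satisfies $\mathbb E_{s\sim\mu_h}\operatorname{sp}(g(s,\cdot)-Q_h^\pi(s,\cdot))^2\le\epsilon^2$. Then, after $mn$ episodes, the expected suboptimality of $\hat\pi$ is at most*
$$m\sqrt{CK\Big(12\epsilon^2+61(1+V)(D/n)^{1/3}\Big)}.$$

*Proof.* Telescoping along a trajectory of $\pi^*$ expresses the suboptimality as
$$\sum_h\mathbb E_{s\sim d_h^*}\big[Q_h^{\hat\pi}(s,\pi_h^*(s))-Q_h^{\hat\pi}(s,\hat\pi_h(s))\big].$$
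By Cauchy–Schwarz, the $h$th term is at most $\sqrt C$ times the root mean square loss of $\hat\pi_h$ under $\mu_h$. Condition on $\hat\pi_{h+1},\dots,\hat\pi_m$, and apply Theorem 1 and Jensen's inequality. ∎

If an additive score rules out the risky actions with a margin, no randomization is needed.

**Corollary 2.** *Let returns be binary and $\alpha=1$. Use the count model, and replace step 2 of Algorithm 1 by the greedy action. Suppose some comparator has $g_t(a)\le-1$ whenever $a$ can fail in $s_t$. Then the number $N$ of failures always satisfies*
$$N\le\tfrac12\|g\|^2\,kq(K-1)\ln(N+1),$$
*and so is bounded independently of the length of the run.*

*Proof.* The greedy action does not depend on $\beta$, and it satisfies $f_t(a_t)\ge0$. The left side of Lemma 1 is therefore at least $N$. If $N>0$, then $\|g\|>0$, and we take $\beta=\|g\|^2/4$. ∎

### 4.2 Simulating Other Learners

We now ask what greedy CNC can do when its coders may be designed freely. Episodes have length $m$ and start from a fixed distribution. After each episode, every visited state enters the bucket of its action and its exact remaining return. These returns lie in a known finite set $\mathcal Z$ with $|\mathcal Z|\ge2$.

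Here we assume *time stamps*: a coder sees the episode number and the step number of each state that it stores or scores. It still sees no other bucket. Theorem 2(a) already allows this information.

A *learner* uses a random seed and its first $i-1$ trajectories to choose a deterministic Markov policy $\pi_i(s,h)$ for episode $i$. Randomized Markov policies are covered by the seed.

**Theorem 3.** *For every learner, every $n$ and every $\delta\in(0,1)$, there are a fixed return model and time-stamped coders, sharing the learner's seed, with the following property. Let*
$$B=\lceil\log_2(|\mathcal S|K|\mathcal Z|)\rceil,\qquad R=1+2mBK\Big\lceil|\mathcal Z|\ln\frac{nmBK}{\delta}\Big\rceil .$$
*In every episodic MDP as above, greedy CNC can be coupled with the learner so that, with probability at least $1-\delta$:*

- *it reproduces the learner's $i$th trajectory in episode $(i-1)R+1$, for every $i\le n$;*
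- *it follows $\pi_{n+1}$ in every episode after the first $nR$.*

*Proof.* **Votes.** Fix a positive distribution $\rho_Z$, common to all actions, whose mean $\bar z$ is not in $\mathcal Z$. Let $\kappa=\min_z\rho_Z(z)|z-\bar z|$. Bucket $(z,a)$ casts a *vote* $v_{z,a}\in[-4,4]$ at a state by assigning it probability
$$
\frac1{2|\mathcal S|}\left(1+\frac{\kappa\,v_{z,a}}{8\rho_Z(z)(z-\bar z)}\right).
$$
The bracket lies in $[1/2,3/2]$, so this defines a valid coder. Substitution gives
$$
\hat Q(s,a)-\bar z=\frac{\kappa}{8M_a}\sum_zv_{z,a}\quad\text{for some }M_a\in[1/2,3/2].\tag{3}
$$
All votes not specified below are zero.

**Playing.** Divide the first $nR$ episodes into blocks of length $R$. A bucket is *informed* if it has decoded the first trajectory of every earlier block.

In the first episode of block $i$, each informed bucket $(z,a)$ computes $\pi_i$ and votes 1 wherever $\pi_i(s,h)=a$. If every action has an informed bucket, (3) shows that greedy CNC follows $\pi_i$. After block $n$, the same rule is used with $\pi_{n+1}$.

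**Broadcasting.** The record $(s_h,a_h,z_h)$ of step $h$ of that trajectory takes $B$ bits. It is known to bucket $(z_h,a_h)$, which we call the *speaker* for $h$. The $m$ records determine the trajectory, since rewards are differences of successive remaining returns.

Let $r=\lceil|\mathcal Z|\ln(nmBK/\delta)\rceil$. In a fixed order, reserve $r$ episodes of the block for each step $h$, bit position $j$, value $c\in\{0,1\}$ and action $b$.

At the first step of such an episode, one designated bucket of action $b$ votes 1. If bit $j$ of its record differs from $c$, the speaker intervenes. It adds $-2$ to its vote if $a_h=b$, and adds $4$ if $a_h\ne b$.

By (3), either intervention prevents $b$ from being greedy. In the first case $b$ has a negative total while the other actions have zero. In the second, $4/(3/2)>1/(1/2)$. So $b$ is played exactly when the bit equals $c$. A bucket of action $b$ that receives the first state of this episode therefore learns the bit, and it is never misled.

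**Reliability.** After the first step of a broadcast episode all votes are zero, so the actions are uniform. Whenever $b$ is played first, the return thus has a fixed distribution, independently of the past.

Let $z_b$ be its most likely value, which has probability at least $1/|\mathcal Z|$. Bucket $(z_b,b)$ misses a given bit with probability at most $e^{-r/|\mathcal Z|}$. A union bound over the $nmB$ bits and the $K$ actions shows that all these buckets stay informed with probability at least $1-\delta$.

Until one of them misses a bit, we couple the first episode of each block with the learner's corresponding episode. ∎

In particular, suppose the learner finds an $\epsilon$-optimal policy in $n$ episodes with probability $1-\delta$. Then greedy CNC is $\epsilon$-optimal after $nR$ episodes with probability at least $1-2\delta$. No coverage assumption is needed beyond any that the learner itself requires.

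## 5 Discussion and Limitations

Theorem 1 changes what should be asked of a state model. Its features need to express the differences between action values, while its fit to the states may be poor. Rounding also removes the dependence on the size of the return space, a limitation raised by Veness et al.

The theorem does not cover the original Atari agents. Algorithm 1 rounds returns, fixes the code for the high return, uses a prescribed return model and updates once per $m$ steps. Its $\hat Q$ ranks actions but is not itself a calibrated value. The proof uses concavity and does not apply to arbitrary compressors such as Lempel–Ziv. The rates are slower than those of direct regression, and we do not claim they are optimal.

Theorem 2(a) concerns uniformly random actions and losses of order $1/k$. It does not cover every fixed behavior policy.

The coders of Theorem 3 are built to communicate and compress poorly. That theorem shows that, given time stamps and a shared seed, separating the buckets costs at most a polynomial factor in on-policy sample complexity. It is not a practical proposal.

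## 6 Closing Remarks

The dependence of the policy on the compressors was the obstacle to analyzing CNC on-policy. We have shown that, suitably arranged, this dependence corrects modeling error and can reduce sample complexity exponentially.

Two questions remain. Does an analogue of Lemma 1 hold for context tree mixtures? And can the generality of Theorem 3 be attained without time stamps, by coders that also compress well?
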